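\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\en}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\I}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Sharp limits on the repulsion in variational Multi-Population Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the entropic formulation of quadratic Mean Field Games with $N$ mutually repelling populations, viscosity $\eps\in[0,1]$ and $K\le\infty$ time steps. In dimension $d\ge2$, for bounded initial densities two of which overlap, we find the order of magnitude of the minimal value for radial non-increasing potentials $V\ge0$. For $V=|x|^{-\alpha}$ the continuous-time value is finite if and only if $\alpha<d$ when $\eps>0$, and if and only if $\alpha<d+2$ when $\eps=0$. For $d\le\alpha<d+2$, if the data also have compact support, the discrete problems $\Gamma$-converge to the first-order one exactly when $\eps\log K\to0$. On the line, with the potential $1/|x|$, we give an example in which the bulk of two populations exchange sides in the first-order game, while no exchange has finite cost in the viscous one. In discrete time the exchange costs $3\eps\log K$ to leading order.
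\end{abstract}

\section{Introduction}

This paper determines how strongly the populations of a quadratic Mean Field Game may repel each other before its variational formulation, and the discretization built on it, break down. We work with the model of De Pascale and Nenna \cite{DPN}, with one even potential $V$ for all pairs of populations: for $i=1,\dots,N$, with $N\ge2$,
\begin{equation}\label{mfg}
\boxed{\left\{\begin{array}{l}
-\partial_t u^i-\frac\eps2\Delta u^i+\frac12|\nabla u^i|^2=2\sum_{j\ne i}V*\rho^j,\\[2pt]
\partial_t\rho^i-\frac\eps2\Delta\rho^i-\Div(\rho^i\nabla u^i)=0,\\[2pt]
\rho^i(0)=\rho_0^i,\quad u^i(T)=g^i.
\end{array}\right.}
\end{equation}
Let $\Omega=C([0,T];\R^d)$, and write $P_t$ for the marginal at time $t$ of $P\in\mathcal P(\Omega)$. Let $R^\mu_\eps$ be the law of $X_0+\sqrt\eps B$, where $X_0\sim\mu$ and $B$ is an independent Brownian motion. With $\en$ the relative entropy, the costs of motion and of interaction are
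\begin{gather*}
\Sc_\eps(P)=\eps\,\en(P|R_\eps^{P_0})\quad(0<\eps\le1),\qquad
\Sc_0(P)=\frac12\int_\Omega\int_0^T|\dot\omega|^2\dd t\dd P,\\
\I(\rho^1,\dots,\rho^N)=\sum_{i\ne j}\iint V(x-y)\dd\rho^i(x)\dd\rho^j(y).
\end{gather*}
For $K\in\{2,3,\dots,\infty\}$ set $h=T/K$ and $[t]=h\lfloor t/h\rfloor$, with $h=0$ and $[t]=t$ if $K=\infty$. On $\A=\{Q\in\mathcal P(\Omega)^N:Q^i_0=\rho_0^i\ \forall i\}$ we consider the \emph{Lagrangian} problem
\begin{equation}\label{var}
\boxed{m_{\eps,K}=\inf_{\A}J_{\eps,K},\qquad
J_{\eps,K}(Q)=\sum_i\Sc_\eps(Q^i)+\int_h^T\I(Q_{[t]})\dd t+\sum_i\int g^i\dd Q^i_T.}
\end{equation}
For $K=\infty$ this is the variational formulation of \eqref{mfg}, which is of first order if $\eps=0$. For $K<\infty$ the interaction term equals $h\sum_{k=1}^{K-1}\I(Q_{kh})$, and \eqref{var} is the problem to which a Sinkhorn scheme is applied in \cite{DPN}. The factor $\eps$ in $\Sc_\eps$ is the normalization that matches \eqref{mfg}.

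In \cite{DPN} it is assumed that $V*\rho$ is bounded and continuous whenever $\sqrt\rho\in H^1$, which allows the Coulomb potential in $\R^3$. The authors prove that the minimum is finite, that minimizers solve \eqref{mfg}, and that the discrete problems $\Gamma$-converge as $K\to\infty$. They also observe, formally, that the scheme with small $\eps$ approximates the first-order game. We look for the exact range of the finiteness statement and of this last approximation. Our hypotheses are the following.
\begin{enumerate}
\item[(H1)] The $\rho_0^i$ are bounded probability densities and $g^i\in C_b(\R^d)$.
\item[(H2)] $V(x)=v(|x|)$, where $v:[0,\infty)\to[0,\infty]$ is non-increasing, right-continuous, finite on $(0,\infty)$, and $v(1)\le1$. (Another bound on $v(1)$ only changes constants.)
\item[(H3)] Two populations overlap: $\rho_0^1\rho_0^2>0$ on a set of positive measure.
\end{enumerate}
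The potential enters through
\begin{equation}\label{PhiLG}
\Phi(r)=\int_{|z|<1}v(|z|+r)\dd z,\quad L=\min\{K,2+\Phi(0)\},\quad G=\int_0^1\min\big\{\sqrt{\Phi(r)},Kr\big\}\dd r .
\end{equation}
Throughout, $0\cdot\infty=0$. We prove three results.

The first is a scaling law (Theorem \ref{thm:law}). If $d\ge2$ and (H1)--(H3) hold, then
\begin{equation}\label{law}
\boxed{c\,(\eps\log L+G)-C\le m_{\eps,K}\le C\,(\eps\log L+G)+C,}
\end{equation}
with constants independent of $\eps$, $K$ and $V$. For $V=|x|^{-\alpha}$ this reads
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cccc}
 &$\alpha<d$&$d\le\alpha<d+2$&$\alpha=d+2$&$\alpha>d+2$\\ \hline
order of $m_{\eps,K}+C$&$1$&$1+\eps\log K$&$\log K$&$K^{\frac{\alpha-d-2}{\alpha-d+2}}$
\end{tabular}
\end{center}
In the second range the first-order game has a finite value, and every viscous game in continuous time has an infinite one. A non-integrable potential forces the populations to separate instantly. Without noise they can do so through a pattern that refines as $t\to0$. With noise each dyadic time scale costs a fixed amount of entropy.

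The second result (Theorem \ref{thm:gamma}) concerns the limit $\eps\to0$, $K\to\infty$ for $V=|x|^{-\alpha}$, under the same hypotheses and for compactly supported $\rho_0^i$. If $\alpha<d$, then $J_{\eps,K}$ always $\Gamma$-converges to $J_{0,\infty}$. If $d\le\alpha<d+2$, it does so if and only if $\eps\log K\to0$. Truncated potentials, as used in the simulations of \cite{DPN}, are also covered.

The third result (Theorem \ref{thm:line}) shows that $\eps\log K$ can also govern the minimizers, with all values finite and no initial overlap. We take the experiment of \cite{DPN} in which two populations are rewarded for switching positions, and place it on the line with $V=1/|x|$. If each population gains $A$ by reaching its target, then
\[
\boxed{m_{\eps,K}=-2A+\min\{A,\,3\eps\log K\}+O\big(1+\sqrt{\eps\log K}\big).}
\]
For large $A$ the discrete minimizers perform the exchange until $\log K$ reaches about $A/(3\eps)$, although the viscous game that they approximate never does.

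Segregation in games with two populations has been studied for local or regularized couplings, see for instance \cite{ABC,CV,GKM}. The $\Gamma$-convergence of the entropic discretization at fixed viscosity goes back to \cite{BCDN}. Small noise limits for convex problems are established in \cite{Leo,BM}, and conditions linking the regularization to the time step appear for entropic JKO schemes in \cite{CDPS,BHS}. An example of a Lavrentiev gap in a semiclassical limit, for a different functional, is given in \cite{CFK}. To our knowledge the estimate \eqref{law}, the exponent $d+2$ and the role of $\eps\log K$ are new for these games. Some ingredients are borrowed. The refinement towards $t=0$ is in the spirit of the branching constructions of Kohn and M\"uller \cite{KM}. Adding noise to finite-action paths through the Cameron--Martin formula follows \cite{BM}, except that our noise has to be conditioned. The constant $3$ rests on Neeman's extension \cite{Nee} of Borell's Gaussian rearrangement inequality.

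\begin{rmk}
Our statements concern problem \eqref{var}. We do not derive \eqref{mfg} beyond the assumptions of \cite{DPN}. For $d\ge2$ we do not identify the best constant in front of $\eps\log L$, nor the limit of minimizers when $\eps\log L\not\to0$.
\end{rmk}

Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:upper} the matching construction. Section \ref{sec:gamma} deals with $\Gamma$-convergence and Section \ref{sec:line} with the example on the line. The known facts that we use are stated in the appendix as (F1)--(F5).

\section{Lower bounds for the entropic problem}\label{sec:lower}

In this section and the next, constants $c,C>0$ may depend on $d,N,T,\rho_0^i,g^i$, but not on $\eps,K,V$. We denote by $p_s$ the centred Gaussian law with covariance $s\,\mathrm{Id}$, and by $\Sc_\eps^\tau(P)$ the cost of the restriction of $P$ to $[0,\tau]$. If $\Sc_\eps(P)<\infty$, then by (F1) the canonical process satisfies
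\begin{equation}\label{follmer}
X_t=X_0+\int_0^tb_s\dd s+\sqrt\eps B_t,\qquad \Sc^\tau_\eps(P)=\frac12\,\E\int_0^\tau|b_s|^2\dd s,
\end{equation}
with $B$ a Brownian motion independent of $X_0$. For $\eps=0$ this holds with $b=\dot X$. By \eqref{follmer} the sublevel sets of $J_{\eps,K}$ in $\A$ are tight, uniformly in $\eps,K,V$. Under (H1) and (H2) every term of $J_{\eps,K}$ is narrowly lower semi-continuous, so $m_{\eps,K}$ is attained whenever it is finite.

Pinsker's inequality compares $P_t$ with the heat flow at one time. We need a version of Hardy type, which shows that distinct time scales are paid for separately.

\begin{lem}\label{lem:hardy}
Let $\eps>0$, $\Sc_\eps(P)<\infty$ and $a(t)=\|P_t-p_{\eps t}*P_0\|_{L^1}$. For every $K$ and $h\le\tau\le T$,
\[
\eps\int_h^\tau a([t])^2\,\frac{\mathrm dt}t\le4\pi^2\,\Sc^\tau_\eps(P).
\]
\end{lem}
\begin{proof}
The function $a$ is lower semi-continuous, so by Fatou's lemma it suffices to treat $K<\infty$. For $1\le j\le n:=\lfloor\tau/h\rfloor$ let $\mu_j$ be the conditional law of $X_{jh}$ given $X_0,X_h,\dots,X_{(j-1)h}$. Let $\nu_j$ be the Gaussian law with mean $X_{(j-1)h}$ and covariance $\eps h\,\mathrm{Id}$, and put $e_j=\E\,\en(\mu_j|\nu_j)$. The chain rule gives $\eps\sum_je_j\le\Sc_\eps^\tau(P)$.

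Fix $1\le k\le n$ and a Borel function $\varphi$ with $|\varphi|\le1$, and set $\varphi_j=p_{\eps(k-j)h}*\varphi$. Since $\int\varphi_j\dd\nu_j=\varphi_{j-1}(X_{(j-1)h})$,
\[
\int\varphi\dd(P_{kh}-p_{\eps kh}*P_0)=\sum_{j=1}^k\E\int\varphi_j\dd(\mu_j-\nu_j).
\]
For $j<k$ the Lipschitz constant of $\varphi_j$ is at most $\sqrt{2/(\pi\eps h(k-j))}$. By Talagrand's inequality (F2), the $j$-th term is then at most $2\sqrt{e_j/(\pi(k-j))}$. By Pinsker's inequality the last term is at most $\sqrt{2e_k}$. Hence
\[
a(kh)\le2\sum_{j=1}^k\sqrt{\frac{e_j}{k-j+2}} .
\]
Let $f=\sqrt{e_j}$ on $(j-1,j]$ and $f=0$ on $(n,\infty)$. For $t\in[k,k+1]$ we obtain
\[
a(kh)\le2\int_0^t\frac{f(s)}{\sqrt{t-s}}\dd s=2\sqrt t\,F(t),\qquad F(t):=\int_0^1\frac{f(tu)}{\sqrt{1-u}}\dd u .
\]
By Minkowski's inequality, $\|F\|_{L^2}\le\|f\|_{L^2}\int_0^1(u(1-u))^{-1/2}\dd u=\pi\|f\|_{L^2}$. Therefore $\sum_{k=1}^na(kh)^2\int_k^{k+1}\mathrm dt/t\le4\pi^2\sum_je_j$, which implies the claim.
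\end{proof}

\begin{lem}\label{lem:overlap}
Let $0<|\Sigma|<\infty$ and $\sigma=\mathbf 1_\Sigma/|\Sigma|$. There is $c=c(\Sigma)>0$ such that, if (H2) holds and $f_1,f_2\ge0$ satisfy $\|f_i-\sigma\|_{L^1}\le1/8$, then
\[
\iint v(|x-y|+r)f_1(x)f_2(y)\dd x\dd y\ge c\,\Phi(r)\qquad\text{for all }r\ge0 .
\]
\end{lem}
\begin{proof}
Choose $\eta\in(0,1]$ such that $|\Sigma\cap(\Sigma+z)|\ge\frac34|\Sigma|$ for $|z|<\eta$. The sets $\Sigma_i=\Sigma\cap\{f_i\ge\sigma/2\}$ satisfy $|\Sigma\setminus\Sigma_i|\le|\Sigma|/4$, so $|\Sigma_1\cap(\Sigma_2+z)|\ge|\Sigma|/4$ for $|z|<\eta$. The integral is thus at least $(16|\Sigma|)^{-1}\int_{|z|<\eta}v(|z|+r)\dd z$. As $v$ is non-increasing, the last integral is at least $\eta^d\Phi(r)$.
\end{proof}

In particular, if $\Phi(0)=\infty$, two densities with finite interaction are mutually singular. We now bound from below the running cost up to time $\tau$,
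\[
J^\tau(Q)=\sum_i\Sc^\tau_\eps(Q^i)+\int_{\{h<t<\tau\}}\I(Q_{[t]})\dd t .
\]

\begin{prop}\label{prop:lower}
Assume (H1)--(H3). There is $\tau_0\in(0,T]$, independent of $\eps,K,V$, such that for every $Q\in\A$ and $0<\tau\le\tau_0$
\begin{equation}\label{lower}
J^\tau(Q)\ge c\,\eps\Big(\log\frac{\tau L}{T+1}-2\tau\Big),\qquad J^{\tau_0}(Q)\ge c\,G-C .
\end{equation}
\end{prop}
\begin{proof}
Only the restriction of $Q$ to $[0,\tau]$, or to $[0,\tau_0]$, is involved, so we may assume $\Sc_\eps(Q^i)<\infty$. By (H3) there are $\theta>0$ and $\sigma$ as in Lemma \ref{lem:overlap} with $\rho_0^1,\rho_0^2\ge\theta\sigma$. Disintegrate $Q^i=\int Q^{i,x}\dd\rho^i_0(x)$ with respect to the initial point, and set $P^i=\int Q^{i,x}\dd\sigma(x)$ for $i=1,2$. Then $\theta P^i\le Q^i$. Moreover $\theta\Sc^\tau_\eps(P^i)\le\Sc^\tau_\eps(Q^i)$, because $\Sc^\tau_\eps(Q^i)=\int\Sc^\tau_\eps(Q^{i,x})\dd\rho_0^i(x)$. Choose $\tau_0$ such that $\|p_s*\sigma-\sigma\|_{L^1}\le1/16$ for $s\le\tau_0$.

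\textbf{First inequality.} We may assume $\eps>0$ and $\tau>(T+1)/L\ge h$. Let $a_i$ be the function of Lemma \ref{lem:hardy} for $P^i$, and let $(T+1)/L<t<\tau$. Either one of $a_1([t])$, $a_2([t])$ exceeds $1/16$, or Lemma \ref{lem:overlap} applies to $f_i=P^i_{[t]}$ with $r=0$. In both cases
\[
\frac\eps t\big(a_1([t])^2+a_2([t])^2\big)+\I(Q_{[t]})\ge c\min\Big\{\frac\eps t,\Phi(0)\Big\}\ge c\,\eps\Big(\frac1t-2\Big),
\]
where we used $\eps\le1$ and $1/t\le2+\Phi(0)$. We integrate in $t$ and apply Lemma \ref{lem:hardy}.

\textbf{Second inequality.} If $h\ge\tau_0$ then $G\le K/2\le C$, so let $h<\tau_0$. With $b^i$ the drift of $P^i$ in \eqref{follmer}, define the increasing function
\[
r(t)=\frac t{\tau_0}+32\int_0^t\big(\E|b^1_s|+\E|b^2_s|\big)\dd s .
\]
Then $r(\tau_0)\ge1$ and $\int_0^{\tau_0}\dot r^2\le C(1+J^{\tau_0}(Q))$. Let $0<t\le\tau_0$. Under $P^i$ the variable $X'=X_0+\sqrt\eps B_t$ has law $p_{\eps t}*\sigma$, and $|X_t-X'|\le r(t)/2$ with probability at least $15/16$. So the density $f_i$ of the measure $P^i(X'\in\cdot\,,\,|X_t-X'|\le r(t)/2)$ satisfies $\|f_i-\sigma\|_{L^1}\le1/8$, and Lemma \ref{lem:overlap} gives $\I(Q_t)\ge c\,\Phi(r(t))$. By monotonicity $\I(Q_{[t]})\ge c\,\Phi(r(t))$ for $h<t<\tau_0$. Using $\int_0^h\dot r^2\ge Kr(h)^2/T$ and Young's inequality, as in the Modica--Mortola argument, we find
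\[
C\big(1+J^{\tau_0}(Q)\big)\ge\int_0^h\dot r^2+\int_h^{\tau_0}\big(\dot r^2+\Phi(r)\big)
\ge\frac2T\int_0^{r(h)}Ks\dd s+2\int_{r(h)}^{r(\tau_0)}\sqrt{\Phi(s)}\dd s\ge c\,G .\qedhere
\]
\end{proof}

\section{The scaling law}\label{sec:upper}

\begin{thm}\label{thm:law}
Let $d\ge2$ and assume (H1)--(H3). Then \eqref{law} holds for all $\eps\in[0,1]$ and $2\le K\le\infty$, with constants independent of $\eps$, $K$ and $V$. In particular, for $\eps>0$,
\[
m_{\eps,\infty}<\infty\iff V\in L^1_{loc}(\R^d),\qquad\text{whereas}\qquad
m_{0,\infty}<\infty\iff\int_0^1\sqrt{\Phi(r)}\dd r<\infty .
\]
\end{thm}

The lower bound follows from Proposition \ref{prop:lower}. The upper bound needs three lemmas. The first provides a motion which keeps the populations apart at all scales: one coordinate separates them while the others move.

\begin{lem}\label{lem:flow}
Let $d\ge2$. There are Borel maps $\gamma^i:\R^d\times[0,\infty)\to\R^d$, $C$-Lipschitz in the second variable, such that $\gamma^i(x,0)=x$ and
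\[
|\gamma^i(x,r)-\gamma^j(y,r)|\ge6r\qquad\text{for all }x,y\in\R^d,\ r\ge0,\ i\ne j .
\]
For $n\in\Z$, the map $\gamma^i(\cdot,2^n)$ takes finitely many values on each bounded set.
\end{lem}
\begin{proof}
Let $\Lambda^i_n=12\cdot2^n(N\Z+i)$, and obtain $\gamma^i(x,2^n)$ by rounding each coordinate of $x$ down to $\Lambda_n^i$. Join $\gamma^i(x,2^n)$ to $\gamma^i(x,2^{n+1})$ as follows. On the first half of $[2^n,2^{n+1}]$ move the first coordinate affinely and keep the others fixed. On the second half move the others affinely. Each coordinate travels at most $24N2^n$. This gives the Lipschitz bound, and $\gamma^i(x,r)\to x$ as $r\to0$. On the first half the second coordinate lies in $\Lambda^i_n$, and on the second half the first coordinate lies in $\Lambda^i_{n+1}$. Different populations are therefore at distance at least $12\cdot2^n\ge6r$.
\end{proof}

The second lemma adds the noise. Its last assertion is an estimate of the type proved by Novikov \cite{Nov}, and we include the short argument.

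\begin{lem}\label{lem:noise}
Let $\eps>0$, let $Y$ be a random path with $e=\frac12\E\int_0^T|\dot Y|^2<\infty$, and let $F\subset\Omega$ satisfy $\Pp(\sqrt\eps B\in F)=\exp(-s/\eps)>0$. Let $Z$ be independent of $Y$, with the law of $\sqrt\eps B$ conditioned to lie in $F$. Then the law $P$ of $Y+Z$ satisfies
\[
\Sc_\eps(P)\le(\sqrt e+\sqrt s)^2,\qquad\text{and}\qquad\Sc_\eps(P)\le e+s\quad\text{if }F=-F .
\]
If $F=\{|\omega(t)|\le a(t)\ \forall t\}$ with $a$ positive and Lipschitz, then $s\le C\int_0^T(\dot a^2+\eps^2a^{-2})\dd t$.
\end{lem}
\begin{proof}
For deterministic $Y$ the Cameron--Martin formula gives $\Sc_\eps(P)=s+e+\E\int\dot Y\cdot\mathrm dZ$. The last term vanishes if $F=-F$. In general Jensen's inequality gives $\lambda\,\E\int\dot Y\cdot\mathrm dZ\le s/\eps+\lambda^2\eps e$ for all $\lambda>0$, so this term is at most $2\sqrt{es}$. The case of random $Y$ follows from the joint convexity of the entropy.

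For the last assertion it suffices to take $d=1$, since we may confine each coordinate with $a/\sqrt d$. Let $\theta$ be the first time at which $W=\sqrt\eps B$ satisfies $|W|=a$. Let $\tilde\Pp$ be the Girsanov transform that gives $W$ the drift $\dot aW/a$ up to time $\theta$. This drift is bounded by $|\dot a|$, so $\E(\mathrm d\tilde\Pp/\mathrm d\Pp)^2\le\exp(\eps^{-1}\int\dot a^2)$. Under $\tilde\Pp$, and up to time $\theta$, the process $W/a$ is a Brownian motion run with the clock $\eps\int_0^ta^{-2}$. By (F5), $\tilde\Pp(\theta>T)\ge\exp(-\frac{\pi^2\eps}8\int a^{-2})$. We conclude with $\tilde\Pp(\theta>T)^2\le\Pp(\theta>T)\,\E(\mathrm d\tilde\Pp/\mathrm d\Pp)^2$.
\end{proof}

We now describe the competitor. Let $0<t_0\le T/L$ and $t_0<\tau\le T$. Let $r\in H^1(t_0,\tau)$ be positive and non-decreasing, with $r(t)\ge\sqrt{\eps t}$. For each $i$ take $X^i\sim\rho_0^i$, a variable $U^i$ uniform in the unit ball, and the noise $Z^i$ of Lemma \ref{lem:noise} for $a(t)=\sqrt{\eps\max\{t,t_0\}}$, all independent ($Z^i=0$ if $\eps=0$). The cost of this noise is
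\begin{equation}\label{noisecost}
s\le C\eps\big(1+\log(T/t_0)\big).
\end{equation}
Define
\begin{equation}\label{layer}
Y^i_0=X^i,\qquad Y^i\text{ affine on }[0,t_0],\qquad Y^i_t=\gamma^i(X^i,r(t))+r(t_0)U^i\quad\text{on }[t_0,\tau],
\end{equation}
and let $Q^i$ be the law of $Y^i+Z^i$. We also allow the case $\eps=t_0=r(0)=0$, in which the terms coming from $[0,t_0]$ and from the noise are absent.

\begin{lem}\label{lem:layer}
We have $\int_0^\tau|\dot Y^i|^2\le C\big(r(t_0)^2/t_0+\int_{t_0}^\tau\dot r^2\big)$, and
\[
\I(Q_t)\le C\big(1+\Phi(r(t))\big)\quad\text{for }t_0\le t\le\tau,\qquad
\int_{\{t\ge h,\ [t]<t_0\}}\I(Q_{[t]})\dd t\le Ct_0L .
\]
\end{lem}
\begin{proof}
The first bound follows from the Lipschitz property of $\gamma^i$. Let $t\ge t_0$, $r=r(t)$, $i\ne j$ and $\delta=|Y^i_t+Z^i_t-Y^j_t-Z^j_t|$. Since $|Y^i_t+Z_t^i-\gamma^i(X^i,r)|\le2r$, we have $\delta\ge2r$ and $|X^i-X^j|\le\delta+Cr\le C\delta$. Hence $\delta\ge r+c|X^i-X^j|$, and $\E\,v(\delta)\le c^{-d}\|\rho_0^j\|_\infty\Phi(r)+v(1)$.

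The last integral is over a set of measure at most $t_0$, which is empty if $t_0\le h$. If $t_0>h$ then $L<K$, so $L=2+\Phi(0)$. Let $0<t<t_0$ and $r'=r(t_0)t/t_0$. Given $X^i=x$, the point $Y^i_t$ is uniform in a ball of radius $r'$ which lies within distance $Cr'$ of $x$. So $Y_t^i$, and then $Y^i_t+Z^i_t$, has a density bounded by $C\|\rho_0^i\|_\infty$. This gives $\I(Q_t)\le C(1+\Phi(0))\le CL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
For the upper bound we may assume $\eps\log L+G<\infty$. The function $\Psi=\sqrt{1+\Phi}$ is continuous and non-increasing on $(0,\infty)$, and $\Psi\le C$ on $[1,\infty)$. Let $r_*$ solve $\Psi(r_*)=Kr_*$, with $r_*=0$ if $K=\infty$. Define $\varrho(t)$ by $\int_{r_*}^{\varrho(t)}\mathrm ds/\Psi(s)=t$, so that $\dot\varrho=\Psi(\varrho)$. Then $r_*\le\varrho(2T)\le C$, and
\begin{equation}\label{ode}
\frac{Kr_*^2}2+\int_0^{2T}\dot\varrho^2\dd t=\int_0^{\varrho(2T)}\min\{\Psi(s),Ks\}\dd s\le C(1+G).
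\end{equation}
We use \eqref{layer} with $\tau=T$, $t_0=T/L\ge h$ and $r(t)=\varrho(2t)+\sqrt{\eps t}$. If $L=\infty$, then $\eps=t_0=r(0)=0$, as allowed. We have
\[
\frac{r(t_0)^2}{t_0}+\int_{t_0}^T\dot r^2\le C\Big(Kr_*^2+\int_0^{2T}\dot\varrho^2+\eps+\eps\log L\Big).
\]
For $t\ge h$ we have $2[t]\ge t$. So, if $[t]\ge t_0$, then $1+\Phi(r([t]))\le\Psi(\varrho(t))^2=\dot\varrho(t)^2$. Lemmas \ref{lem:noise} and \ref{lem:layer}, with \eqref{noisecost} and \eqref{ode}, now give $J_{\eps,K}(Q)\le C(1+\eps\log L+G)$.
\end{proof}

\begin{rmk}
For $V=|x|^{-\alpha}$ and $r\le1$, the order of $\Phi(r)$ is $1$, $\log(2/r)$ or $r^{d-\alpha}$ according as $\alpha<d$, $\alpha=d$ or $\alpha>d$. This gives the table of the introduction. Read literally, Remark 1.1 of \cite{DPN} admits some exponents $\alpha\ge d$ when $d\ge3$; these have to be excluded.

The theorem is also informative for $V=\min\{M,|x|^{-\alpha}\}$, which satisfies the assumption of \cite{DPN}. As $M\to\infty$, the value $m_{1,\infty}$ has order $\log\log M$ if $\alpha=d$, order $\log M$ if $d<\alpha\le d+2$, and order $M^{(\alpha-d-2)/(2\alpha)}$ if $\alpha>d+2$.
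\end{rmk}

\section{Small viscosity and $\Gamma$-convergence}\label{sec:gamma}

Let $0<\alpha<d+2$; constants may now depend on $\alpha$. Write $J_0$ for $J_{0,\infty}$ with $V=|x|^{-\alpha}$. Take sequences $0<\eps_n\to0$, $K_n\to\infty$ and $M_n\to\infty$, where $K_n$ and $M_n$ may be infinite. Let $J_n$ and $L_n$ be given by \eqref{var} and \eqref{PhiLG} for $\eps_n$, $K_n$ and $V_n=\min\{M_n,V\}$. We equip $\A$ with the narrow topology.

\begin{thm}\label{thm:gamma}
Let $d\ge2$ and $0<\alpha<d+2$. Assume (H1), (H3), and that the $\rho^i_0$ have compact support. If $\eps_n\log L_n\to\ell\in[0,\infty]$, then
\[
J_0+c\,\ell\le\Gamma\text{-}\liminf J_n\le\Gamma\text{-}\limsup J_n\le J_0+C\ell .
\]
Consequently, the $\Gamma$-convergence of $J_n$ to $J_0$ and the convergence of $\inf J_n$ to $\min J_0$ are each equivalent to $\eps_n\log L_n\to0$. In that case minimizers of $J_n$ converge, up to subsequences, to minimizers of $J_0$.
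\end{thm}

The condition always holds if $\alpha<d$. It means $\eps_n\log\min\{K_n,\log M_n\}\to0$ if $\alpha=d$, and $\eps_n\log\min\{K_n,M_n\}\to0$ if $\alpha>d$.

\begin{proof}
The consequences follow from the displayed inequalities applied along subsequences, since the $J_n$ are equi-coercive and $\min J_0<\infty$ by Theorem \ref{thm:law}.

\textbf{$\Gamma$-$\liminf$ inequality.} Let $Q_n\to Q$ with $J_n(Q_n)$ bounded, and fix $0<\tau\le\tau_0$. By \eqref{lower}, the lower limit of the running cost on $[0,\tau]$ is at least $c\,\ell$. Let $b^i_n$ be the drift of $Q^i_n$. As $\eps_n\to0$, the law of $X_0+\int_0^\cdot b^i_n$ also converges to $Q^i$. Hence
\[
\liminf_n\E\int_\tau^T|b^i_n|^2\dd t\ge\int_\Omega\int_\tau^T|\dot\omega|^2\dd t\dd Q^i .
\]
For each $t$ we have $(Q^i_n)_{[t]}\to Q^i_t$, and for each $M$ we eventually have $V_n\ge\min\{M,V\}\in C_b$. By Fatou's lemma, the lower limit of the interaction on $[\tau,T]$ is at least $\int_\tau^T\I(Q_t)\dd t$. The final costs converge, and we let $\tau\to0$.

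\textbf{$\Gamma$-$\limsup$ inequality.} Let $\ell<\infty$ and $J_0(Q)<\infty$. We cannot simply add noise to $Q$, because its populations need not be at positive distance. We first replace them by finitely many particles, which is possible because $J_0$ is affine in each $Q^i$.

Fix $\beta\in(\frac12,1)$ with $\beta(\alpha-d)<1$. With $\Phi$ associated with $V$,
\[
\zeta(\tau):=\int_0^{2\tau}\big(1+t^{2\beta-2}+\Phi((t/2)^\beta)\big)\dd t\longrightarrow0\qquad\text{as }\tau\to0 .
\]
We only consider $\tau<T/2$ with $\tau^\beta\in2^\Z$. Call an element of $\A$ \emph{$\tau$-simple} if it consists of the laws of processes $W^i$ such that:
\begin{enumerate}
\item[(a)] $W^i_t=\gamma^i(W_0^i,t^\beta)$ on $[0,\tau]$;
\item[(b)] on $[\tau,T]$ the process $W^i$ follows one of finitely many $H^1$ curves;
\item[(c)] two such curves of different populations never meet at the same time.
\end{enumerate}

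\emph{Step 1: there are $\tau_k\to0$ and $\tau_k$-simple $Q_k\to Q$ with $\limsup_kJ_0(Q_k)\le J_0(Q)$.}
Let $X^i\sim Q^i$, and let $Q^\tau$ consist of the laws of
\[
W^i_t=\gamma^i\big(X_0^i,\min\{t,2\tau-t\}^\beta\big)\quad(t\le2\tau),\qquad W^i_t=X^i_{T(t-2\tau)/(T-2\tau)}\quad(t\ge2\tau).
\]
Thus the populations unmix, return to their initial state, and then follow $Q$. By Lemma \ref{lem:layer} with $\eps=t_0=0$, the interval $[0,2\tau]$ costs at most $C\zeta(\tau)$. Hence $Q^\tau\to Q$ and $J_0(Q^\tau)\to J_0(Q)$ as $\tau\to0$. Let $\hat Q^\tau$ be obtained by making the past and the future of $W^i$ conditionally independent given $W^i_\tau$. This does not change $J_0$, and it can be done by moving paths by at most $C\tau^\beta$. So $\hat Q^\tau\to Q$ as well.

By compactness of the supports, $W^i_\tau$ takes finitely many values $z$. For each $i$ and $z$ draw $q$ samples from the law of $W^i|_{[\tau,T]}$ given $W^i_\tau=z$, all independently. Let the agents arriving at $z$ choose uniformly among these $q$ continuations. This defines a random $Q^{\tau,q}\in\A$ satisfying (a) and (b), and almost surely $Q^{\tau,q}\to\hat Q^\tau$ as $q\to\infty$. Samples of different populations are independent, so $\E J_0(Q^{\tau,q})=J_0(\hat Q^\tau)$. By Fatou's lemma there is a realization for which the convergence holds and $\liminf_qJ_0(Q^{\tau,q})\le J_0(\hat Q^\tau)$.

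It remains to obtain (c) for an element satisfying (a), (b) and $J_0<\infty$. Let $w$ be the difference of two curves of different populations, so that $w(\tau)\ne0$. If $\alpha\ge2$, then $\int|\dot w||w|^{-\alpha/2}<\infty$ prevents $w$ from vanishing; this is the strong force argument of \cite{Gor}. If $\alpha<2\le d$, add $\eta(t-\tau)\xi^i$ to the curves of population $i$, where the $\xi^i$ are independent standard Gaussian vectors. Then (c) holds almost surely, because the image of $t\mapsto w(t)/(t-\tau)$ is negligible. Since $p_s*V\le CV$ for $\alpha<d$, dominated convergence shows that the expected value of $J_0$ tends to its unperturbed value as $\eta\to0$ along a sequence. Fatou's lemma again selects a realization, and a diagonal argument ends the step.

\emph{Step 2: if $\tilde Q$ is $\tau$-simple, then $(\Gamma\text{-}\limsup J_n)(\tilde Q)\le J_0(\tilde Q)+C\zeta(\tau)+C\ell$.}
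Let $W^i\sim\tilde Q^i$ be independent. We use \eqref{layer} with
\[
X^i=W_0^i,\qquad t_0=\eps_nT/L_n,\qquad r(t)=\max\{t^\beta,\sqrt{\eps_nt}\}.
\]
For large $n$ we have $0<t_0<\tau$ and $r(\tau)=\tau^\beta$, so we can continue with $Y^i_t=W^i_t+r(t_0)U^i$ on $[\tau,T]$. Then $|Y^i+Z^i-W^i|\le C(\sqrt{\eps_n}+t_0^\beta)\to0$, and the laws of $Y^i+Z^i$ converge to $\tilde Q^i$.

Note that $\eps_n\log(T/t_0)\to\ell$ and $r(t_0)^2/t_0\to0$. By Lemma \ref{lem:noise} in the symmetric case, \eqref{noisecost} and Lemma \ref{lem:layer}, the cost of motion of population $i$ is at most $\Sc_0(\tilde Q^i)+C\zeta(\tau)+C\ell+o(1)$. As for the interaction, the times with $[t]<t_0$ contribute at most $Ct_0L_n\to0$. Those with $t_0\le[t]\le\tau$ contribute at most $C\zeta(\tau)$, because $V_n\le V$ and $[t]\ge t/2$. By (b), (c) and the uniform continuity of $V$ away from $0$, the remaining times contribute at most $\int_\tau^T\I(\tilde Q_t)\dd t+o(1)$.

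The $\Gamma$-$\limsup$ is lower semi-continuous, so the two steps give the result.
\end{proof}

\section{An example on the line}\label{sec:line}

Let $d=1$, $N=2$, $T=1$ and $V=|x|^{-\alpha}$ with $1\le\alpha<2$. Let $\rho^1_0$ and $\rho^2_0$ be bounded densities supported in $[-2,-1]$ and $[1,2]$ respectively. Fix $\chi\in C_c^\infty(\frac12,\infty)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac34,\frac94]$. For $A\ge0$ take
\[
g^1(x)=-A\chi(x),\qquad g^2(x)=-A\chi(-x).
\]
The proportion of pairs of agents that exchange sides is
\[
\mathfrak p(Q)=Q^1_1(\{x>\tfrac12\})\;Q^2_1(\{x<-\tfrac12\}).
\]
In this section constants depend only on $\alpha$.

\begin{thm}\label{thm:line}
For these data let $\eps\in[0,1]$, $2\le K\le\infty$ and $\kappa=3\eps\log K$.
\begin{enumerate}
\item[(i)] If $\kappa<\infty$, then $|m_{\eps,K}+2A-\min\{A,\kappa\}|\le C(1+\sqrt\kappa)$. If moreover $A\ne\kappa$, every minimizer $Q$ satisfies
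\[
\big|\mathfrak p(Q)-\mathbf 1_{\{A>\kappa\}}\big|\le C\,\frac{1+\sqrt\kappa}{|A-\kappa|}.
\]
\item[(ii)] If $\eps>0$ and $K=\infty$, then $-A\le m_{\eps,\infty}\le-A+C$, and $\mathfrak p(Q)=0$ for every $Q\in\A$ of finite cost.
\end{enumerate}
\end{thm}

\begin{rmk}
For large $A$ there is a gap $m_{0,\infty}\le-2A+C<-A\le m_{\eps,\infty}$, uniform in $\eps>0$. Since $\mathfrak p$ is lower semi-continuous, no limit of minimizers of $J_{\eps,\infty}$ minimizes $J_{0,\infty}$. For fixed $\eps>0$, the discrete minimizers have $\mathfrak p\ge1/2$ for all $K\le\exp\big((A-C\sqrt A)/(3\eps)\big)$, whereas $\mathfrak p=0$ in continuous time.
\end{rmk}

Here is the origin of the constant. Suppose that the populations stay on opposite sides of a wall and all cross it in the same step. A random walk must avoid the wall and be next to it at that step, which has probability of order $K^{-1}$. It must then remain on the other side, which has probability of order $K^{-1/2}$. Two walks give $K^{-3}$. We have to prove that no other choice of territories does substantially better. Below, $S$ is a random walk with $S_0=0$ and standard Gaussian steps.

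\begin{lem}\label{lem:neeman}
For all $n\ge1$ and all Borel sets $D_1,\dots,D_n\subset\R$,
\[
\Pp(S_l\in D_l,\ 1\le l\le n)\;\Pp(S_l\notin D_l,\ 1\le l\le n)\le\frac1{\pi n}.
\]
\end{lem}
\begin{proof}
Unless the product vanishes, there is $u\in\R^n$ with $\Pp(S_l\le u_l)=\Pp(S_l\in D_l)$ for all $l$. Set $F(u)=\Pp(S_l\le u_l,\ 1\le l\le n)$. The variables $S_l/\sqrt l$ are positively correlated, so by (F3) the two factors are at most $F(u)$ and $F(-u)$. By (F4), $F(u)F(-u)\le F(0)^2\le1/(\pi n)$.
\end{proof}

\begin{prop}\label{prop:swap}
Let $2\le K<\infty$, and let $X,Y$ be independent walks with standard Gaussian steps and deterministic starting points satisfying $Y_0-X_0\ge\sqrt K$. For all Borel sets $D_1,\dots,D_{K-1}\subset\R$, the event
\[
E=\big\{X_k\in D_k\text{ and }Y_k\notin D_k\text{ for }0<k<K,\quad X_K\ge\sqrt K/2,\quad Y_K\le-\sqrt K/2\big\}
\]
satisfies $\Pp(E)\le C(\log K)^{19}K^{-3}$, with $C$ an absolute constant.
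\end{prop}
\begin{proof}
We may assume that $K$ is large and that $\Pp(E)\ge K^{-3}$. Then $\hat\Pp=\Pp(\cdot\,|E)\le K^3\Pp$, and $X,Y$ are independent under $\hat\Pp$. Put $\lambda=\lceil20\log K\rceil$ and $n=\lfloor K/(2\lambda)\rfloor$. A \emph{box} is a pair $b=(k,I)$ with $2n\le k\le K-2n$ and $I=[j\sqrt\lambda,(j+2)\sqrt\lambda)$, $j\in\Z$. Set $\mu_b=\hat\Pp(X_k\in I)$ and $\nu_b=\hat\Pp(Y_k\in I)$. Steps 1--4 find one deterministic box in which the walks meet with sizeable probability.

\emph{Step 1: $\sum_b\mu_b\nu_b\ge1/2$.}
Let $\Delta=Y-X$. Outside an event of $\Pp$-probability at most $(2K+4)e^{-\lambda/4}\le K^{-3}/2$, all steps of $\Delta$ have size at most $\sqrt\lambda$, and $|\Delta_{2n}-\Delta_0|$ and $|\Delta_K-\Delta_{K-2n}|$ are smaller than $\sqrt K$. On $E$ this forces $\Delta_{2n}>0>\Delta_{K-2n}$. Hence $|\Delta_k|\le\sqrt\lambda$ at an intermediate time, and the two walks lie in a common box.

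\emph{Step 2: counting visits.}
This is Khas'minskii's classical argument. Given a family $\mathcal B$ of boxes, call $k$ a \emph{visit} if $X_k\in I$ for some $(k,I)\in\mathcal B$ and $X_l\in D_l$ for $1\le l\le k$. Let $H\le K$ be the essential supremum of the $\Pp$-expected number of later visits, conditionally on the past at a visit. By Markov's inequality and iteration, there are more than $j\lceil2H+1\rceil$ visits with $\Pp$-probability at most $2^{-j}$. The $\hat\Pp$-probability is then at most $\min\{1,K^32^{-j}\}$. Each point lies in two intervals, so summing over $j$ gives
\begin{equation}\label{visits}
\sum_{b\in\mathcal B}\mu_b\le C\lambda(1+H).
\end{equation}
The same holds for $Y$ and $\nu_b$, with the complements of the $D_l$.

\emph{Step 3: light boxes contribute little.}
Let $\mathcal B$ consist of the boxes $(k,I)$ with $|I\setminus D_{k+\lambda}|\ge\sqrt\lambda$. After a visit at time $k$, the conditional probability that $X_{k+\lambda}\notin D_{k+\lambda}$ is at least $c_0=e^{-2}/\sqrt{2\pi}$. In that case there is no visit from time $k+\lambda$ on. Thus $H\le\lambda+(1-c_0)(1+H)$, and \eqref{visits} gives $\sum_{b\in\mathcal B}\mu_b\le C\lambda^2$. The other boxes satisfy $|I\cap D_{k+\lambda}|\ge\sqrt\lambda$, so likewise $\sum_{b\notin\mathcal B}\nu_b\le C\lambda^2$. Take $\delta=c\lambda^{-2}$ with $c$ small. Then the boxes with $\max\{\mu_b,\nu_b\}<\delta$ contribute at most $1/4$ to the sum of Step 1.

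\emph{Step 4: there are few heavy boxes.}
Now let $\mathcal B=\{b:\mu_b\ge\delta\}$, and suppose that it has $q\ge1$ elements. They occupy at most $q$ times, with at most $2/\delta$ boxes at each time. Since $\Pp(X_{k+l}\in I\,|\,X_k)\le\sqrt{\lambda/l}$,
\[
H\le\frac2\delta\sum_{l=1}^q\sqrt{\lambda/l}\le\frac{4\sqrt{\lambda q}}\delta .
\]
By \eqref{visits}, $\delta q\le C\lambda^{3/2}\sqrt q/\delta$, that is $q\le C\lambda^{11}$. The same bound holds for the boxes with $\nu_b\ge\delta$. By Steps 1 and 3, some box $b=(k,I)$ has $\mu_b\nu_b\ge c\lambda^{-11}$. In other words,
\begin{equation}\label{onebox}
\Pp(E)\le C\lambda^{11}\,\Pp(E,\ X_k\in I,\ Y_k\in I).
\end{equation}

\emph{Step 5: the cost of one box.}
For $x,y\in I$ set
\[
f_\pm(x)=\Pp(x+S_l\in D_{k\pm l},\ 1\le l\le n),\qquad\bar f_\pm(y)=\Pp(y+S_l\notin D_{k\pm l},\ 1\le l\le n).
\]
To bound these from above, keep only the indices $l$ divisible by $\lambda^2$; there are at least $cK/\lambda^3$ of them. Along these indices, the density of the law of $y+S$ with respect to that of $x+S$ is $\exp\big((y-x)(2z-x-y)/(2\lambda^2)\big)$, where $z$ is the position at time $\lambda^2$. It is at most $e^4$ if $|z-y|\le\lambda^{3/2}$, and for $y+S$ this condition fails with probability at most $2e^{-\lambda/2}$. Lemma \ref{lem:neeman}, after translation and scaling, therefore gives
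\[
f_+(x)\bar f_+(y)\le C\lambda^3/K,\qquad f_-(x)\bar f_-(y)\le C\lambda^3/K .
\]
Since $k-n\ge n$, the densities of $X_{k-n}$ and $Y_{k-n}$ are bounded by $n^{-1/2}$. By the Markov property and the symmetry of the Gaussian kernel,
\[
\Pp(E,\ X_k\in I,\ Y_k\in I)\le\frac1n\int_I\int_If_-(x)f_+(x)\bar f_-(y)\bar f_+(y)\dd x\dd y\le C\lambda^8K^{-3}.
\]
Together with \eqref{onebox}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
\textbf{Lower bound.} Let $J_{\eps,K}(Q)<\infty$ and $\mathfrak p=\mathfrak p(Q)$. Since $s+s'\le1+ss'$ on $[0,1]^2$, the final cost is at least $-A(1+\mathfrak p)$.

Suppose that $\eps>0$ and $K<\infty$. For $0<k<K$ the measures $Q^1_{kh}$ and $Q^2_{kh}$ have densities and finite interaction, while $\Phi(0)=\infty$. By Lemma \ref{lem:overlap} there is a Borel set of full measure for the first and of zero measure for the second. Divide positions by $\sqrt{\eps h}\le K^{-1/2}$, and let $E$ be the event of Proposition \ref{prop:swap} for these sets. Then $(Q^1\otimes Q^2)(E)\ge\mathfrak p$. Under $R=R_\eps^{\rho_0^1}\otimes R_\eps^{\rho_0^2}$ the proposition applies to every pair of starting points, so
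\[
\log\frac1{R(E)}\ge3\log K-C\big(1+\sqrt{\log K}\big).
\]
The last inequality of (F2) yields $\Sc_\eps(Q^1)+\Sc_\eps(Q^2)\ge\mathfrak p\kappa-C(1+\sqrt\kappa)$. This is trivially true for $\eps=0$ as well. So, whenever $\kappa<\infty$,
\begin{equation}\label{linelower}
J_{\eps,K}(Q)\ge-A+\mathfrak p\,(\kappa-A)-C(1+\sqrt\kappa).
\end{equation}

If $\eps>0$ and $K=\infty$, then $Q^1_t\perp Q_t^2$ for a.e.\ $t$. For a.e.\ $T'\in(0,1)$ this holds at all rational multiples of $T'$ in $(0,T')$. We repeat the argument on the grid of $[0,T']$ with $K'$ steps and let $K'\to\infty$. This gives $Q^1_{T'}(\{x>\frac12\})\,Q^2_{T'}(\{x<-\frac12\})=0$. Letting $T'\to1$ we find $\mathfrak p=0$, and so $m_{\eps,\infty}\ge-A$.

\textbf{A competitor without exchange.} Take $Y^i_t=X^i+3t$ with $X^i\sim\rho_0^i$. If $\eps>0$, add the noise of Lemma \ref{lem:noise} with $a=1/4$. The populations stay at distance at least $3/2$, and the first one is fully rewarded. Hence $m_{\eps,K}\le-A+C$ in all cases, which completes (ii).

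\textbf{A competitor with exchange.} Let $\kappa<\infty$. Let $t_*\in[\frac14,\frac34]$ be the midpoint of a closed grid interval containing $\frac12$, with $t_*=\frac12$ if $K=\infty$. Fix $\beta\in(\frac12,\frac1\alpha)$ and set
\[
\vartheta(t)=\Big(\frac{t_*-t}{t_*}\Big)^\beta\quad(t\le t_*),\qquad\vartheta(t)=-\Big(\frac{t-t_*}{1-t_*}\Big)^\beta\quad(t\ge t_*).
\]
If $\eps>0$, so that $K<\infty$, let $F$ be the event that at every grid time $t$
\[
|B_t|\le\tfrac14,\qquad B_t\le0\ \text{ if }\tfrac18\le t<t_*,\qquad B_t\ge0\ \text{ if }t>t_* .
\]
We claim that $\Pp(F)\ge cK^{-3/2}$. The probability is positive for each $K$, so let $K\ge256$. With probability at least $c$, the path stays in $(-\frac14,\frac14)$ up to time $\frac18$ and $B_{1/8}\in(-\frac3{16},-\frac1{16})$. By (F5), with conditional probability at least $ch$ it then stays in $(-\frac14,0)$ up to time $t_*-h/2$ and ends in $(-2\sqrt h,-\sqrt h)$. The next step lands in $(\sqrt h,2\sqrt h)$ with probability at least $c$. By (F5) again, the path then stays in $(0,\frac14)$ up to time $1$ with probability at least $c\sqrt h$. This proves the claim.

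Let $Z^1,Z^2$ be independent copies of $\sqrt\eps B$ conditioned on $F$, or zero if $\eps=0$. Consider the processes $\vartheta X^1+Z^1$ and $\vartheta X^2-Z^2$. At each grid time $t$ (at every $t$ if $K=\infty$) they are at distance at least $\frac12|t-t_*|^\beta$. Since $\alpha\beta<1$ and $|t-t_*|\ge h/2$, the interaction term is at most $C$. Both populations are fully rewarded. By Lemma \ref{lem:noise}, with $e\le C$ and $s\le\kappa/2+C$, we get $m_{\eps,K}\le-2A+\kappa+C(1+\sqrt\kappa)$.

The two competitors give $m_{\eps,K}\le-A+\min\{0,\kappa-A\}+C(1+\sqrt\kappa)$. Comparing this with \eqref{linelower} at a minimizer proves both assertions of (i).
\end{proof}

\appendix
\section{Entropy and Gaussian inequalities}

The following results were used without proof.
\begin{enumerate}
\item[(F1)] (F\"ollmer \cite{Fol}, see also \cite{LeoG}.) If $\eps>0$ and $\en(P|R_\eps^{P_0})<\infty$, there are an adapted process $b$ and a $P$-Brownian motion $B$ in the canonical filtration such that \eqref{follmer} holds for every $\tau\le T$.
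\item[(F2)] The relative entropy is jointly convex, lower semi-continuous, decreases under measurable maps and obeys the chain rule. Pinsker's inequality states that $\|\mu-\nu\|^2_{L^1}\le2\en(\mu|\nu)$. Talagrand's inequality \cite{Tal} states that $\mathcal W_2(\mu,\nu)^2\le2s\,\en(\mu|\nu)$ if $\nu$ is Gaussian with covariance $s\,\mathrm{Id}$. For every event $E$ one has $\mu(E)\log(1/\nu(E))\le\en(\mu|\nu)+\log2$.
\item[(F3)] (Neeman \cite{Nee}.) Let $\xi_1,\dots,\xi_n$ be jointly Gaussian standard real variables with non-negative correlations. If the $D_l$ are Borel sets and $\Pp(\xi_l\in D_l)=\Pp(\xi_l\le u_l)$ for each $l$, then $\Pp(\xi_l\in D_l\ \forall l)\le\Pp(\xi_l\le u_l\ \forall l)$.
\item[(F4)] The distribution function of a Gaussian vector is log-concave \cite{Pre}. By Sparre Andersen's theorem \cite[Ch.~XII]{Fel}, $\Pp(S_l\le0,\ 1\le l\le n)=\binom{2n}n4^{-n}\le(\pi n)^{-1/2}$.
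\item[(F5)] For a real Brownian motion, $\Pp(\sup_{[0,s]}|B|<1)\ge e^{-\pi^2s/8}$, as one sees by stopping the martingale $e^{\pi^2t/8}\cos(\pi B_t/2)$. For times in $[\frac18,1]$, the transition density of $B$ killed on leaving a fixed bounded interval $I$ is at least $c\operatorname{dist}(x,\partial I)\operatorname{dist}(y,\partial I)$, see \cite{DS}.
\end{enumerate}

\end{document}
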